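# A Tight Speed Limit for Diversity Growth in Self-Play Theorem Proving

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Li [CL26] model self-play theorem proving by a conjecturer that moves a training distribution along the edges of a theorem graph, and they score that distribution by a diversity measure $\mathrm{Div}_\tau$. We determine, on every graph and for every $\tau$, how fast any conjecturer can raise this measure without first giving up more than a constant factor of it. First, the optimal worst-case doubling time is $\Theta(\Lambda_\tau^{-1/2})$, up to an additive $\tau+1$, where $\Lambda_\tau$ is a smoothed Poincaré constant. The lower bound allows memory, time dependence and full knowledge of the graph. For the simple random walk with bounded degree and fixed $\tau$, the optimum is the square root of the relaxation time. Second, at $\tau=0$ we attain the limit with a conjecturer that improves diversity at every step, whereas exact greedy maximization can be quadratically slower. Finally, we construct a chain of equal cliques on which the improved conjecturer of [CL26] destroys almost all diversity, contrary to its expected behavior on clustered graphs.

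## 1 Introduction

In self-play theorem proving, a conjecturer supplies the problems on which a prover is trained [DM25]. Chen and Li [CL26] study this loop on a graph whose edges join similar theorems. Each round moves the training distribution $D_t$ by one edge. They show that a prover trained on a distribution of high diversity must have broad knowledge, and they ask for conjecturers that keep $\mathrm{Div}_\tau(D_t)$ large in every round.

Both of their exploration results come from a growth rate for this measure. On infinite graphs, a reversible walk raises $\mathrm{Div}_0$ at a rate given by its spectral gap. On a family of clique graphs, a conjecturer that maximizes diversity locally raises $\mathrm{Div}_1$ faster than the simple random walk. They prove no matching lower bounds, and they suggest that the second result extends to other clustered graphs.

We ask how much faster the best conjecturer can be. If diversity may collapse along the way, a finite graph can be covered in diameter time, by pushing much of the training distribution through a single theorem. Once collapse is forbidden, bottlenecks impose a speed limit. We compute this limit on every graph.

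### 1.1 Technical Overview

**The Speed Limit.** The inverse of diversity is a squared $\ell^2$ norm. A diverse distribution therefore cannot put much mass where a test function has a large gradient, and the mean of that function can change only slowly. The best test function defines a constant $\Lambda_\tau$. By duality, if no test function is an obstruction, there is a flow along which the distribution can be moved.

**Theorem 1.1** (Theorem 4.3, informal). *On every theorem graph, doubling $\mathrm{Div}_\tau$ from the worst start, while never losing more than half of it, takes $\Theta(\Lambda_\tau^{-1/2})$ rounds, up to an additive $\tau+1$.*

**A Monotone Conjecturer.** Moving mass quickly through a bottleneck requires concentrating it there, which lowers diversity. We pay for this with gains from mass that was moved earlier over shorter distances. The conjecturer uses walks of lengths $1,2,4,\dots$ and passes gradually from each length to the next.

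**Theorem 1.2** (Theorem 5.1, informal). *From every start, some conjecturer shrinks the gap between $1/\mathrm{Div}_0$ and its infimum by a fraction $\Omega(\min\{t\Lambda_0,\sqrt{\Lambda_0}\})$ in every round $t$.*

Our contributions are:

1. Matching lower and upper bounds on the growth of $\mathrm{Div}_\tau$, with constants independent of the graph, the baseline walk and $\tau$ (Theorem 4.3).
2. An optimal conjecturer that never lowers $\mathrm{Div}_0$ (Theorem 5.1). An example shows that its warm-up is necessary and that greedy conjecturers are quadratically slower (Proposition 5.4).
3. A clustered graph on which the improved conjecturer of [CL26] collapses diversity, for every allowed regularization and every $\tau$ from $1$ to a constant fraction of the cluster size (Theorem 5.5).

## 2 Related Work

**Theory of Self-Play.** Jiang [Jia26] studies how much training error the model of [CL26] tolerates. On the 3-regular tree with edges subdivided into paths of length $L$, memoryless local rules tolerate order $L^{-2}$, and the non-backtracking walk tolerates order $L^{-1}$. We study the growth of diversity, on all graphs and against all conjecturers.

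**Fastest Mixing.** The largest spectral gap $\gamma^*$ of a reversible chain on a given graph was introduced in [BDX04]. Roch [Roc05] gave a dual formula, which was related to vertex expansion in [OZ22, KLT22]. Up to a factor of two, our $\Lambda_0$ is the one-dimensional version of that dual used in those papers. It is also a relative of the constant $\lambda_\infty$ of [BHT00]. We show that its square root is an optimal rate of convergence.

**Limits of Local Dynamics.** The closest earlier bounds treat two extremes. Unconstrained time-inhomogeneous chains mix in twice the diameter [OZ22, Theorem D]. Local dynamics that are linear in the initial distribution and preserve the target obey the conductance bound [AST17], which extends the bound for lifted chains [CLP99]. On two $M$-cliques joined by an edge, these results give $O(1)$ and $\Omega(M)$ rounds. For conjecturers that preserve $\mathrm{Div}_0$, we show that the answer is $\Theta(\sqrt M)$.

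**Acceleration and Flows.** Square-root acceleration is familiar from second-order diffusion [MGS98]. That scheme may ask a node to send more load than it holds [ABEK14], and its error need not decrease monotonically. Zhou et al. [ZLZL25] obtain a square-root rate for a continuous-time damped flow of probabilities, which is not limited to one edge per round. Our upper bound in Theorem 4.3 uses temporally repeated flows [FF58]. The duality behind it is a discrete analogue of the duality between modulus and measures on curves [ADS15].

## 3 Preliminaries

**Notation.** The theorem graph $G=(V,E)$ is connected and locally finite, with $|V|\ge2$. The baseline $P$ is a nearest-neighbor Markov kernel, possibly with holding, that is reversible for $\pi:V\to(0,\infty)$. We treat two cases together:

- $V$ is finite and $\pi(V)=1$.
- $V$ is infinite and $\pi(V)=\infty$. Here $1/\pi(V)=0$, and distributions and test functions $f$ are finitely supported.

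Norms and inner products are those of $\ell^2(\pi)$, on which $P$ is a self-adjoint contraction. We write $f^\circ=f-\langle f,1\rangle/\pi(V)$, and $f_+,f_-$ for the positive and negative parts. The spectral gap is

$$\gamma(P)=\inf_f\frac{\mathcal E_P(f)}{\|f^\circ\|^2},\qquad \mathcal E_P(f)=\tfrac12\sum_{x,y}\pi(x)P(x,y)(f(x)-f(y))^2 .$$

Its supremum over all $\pi$-reversible nearest-neighbor kernels is $\gamma^*$.

**Diversity.** If $D$ has density $h=D/\pi$, one baseline step changes the density to $Ph$. The diversity measure of [CL26, Section 5.1] is

$$\mathrm{Div}_\tau(D)=\|P^\tau h\|^{-2}\le\pi(V).$$

We also put $\chi^2(D)=\|h^\circ\|^2=1/\mathrm{Div}_0(D)-1/\pi(V)$.

**Definition 3.1** (Curriculum). A curriculum is a sequence of distributions with $D_{t+1}=D_tC_t$, where each $C_t$ is a Markov kernel and $C_t(x,\cdot)$ is supported on $x$ and its neighbors. We write $h_t=D_t/\pi$.

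The successive laws of any random process that moves at most one edge per round form a curriculum. The definition therefore covers conjecturers with memory, with unlimited look-ahead, or with knowledge of $D_0$. It omits the pass-rate filter of [CL26], which we restore in Corollary 5.3.

## 4 A Speed Limit for All Conjecturers

### 4.1 Doubling Time

**Definition 4.1** (Doubling Time). For $A\ge1$, let $T_\tau(A)$ be the least $T\ge1$ such that every $D_0$ starts a curriculum with

$$\mathrm{Div}_\tau(D_t)\ge\frac{\mathrm{Div}_\tau(D_0)}{A}\ \text{ for all }t\le T,\qquad \mathrm{Div}_\tau(D_T)\ge\min\Big\{2\,\mathrm{Div}_\tau(D_0),\ \tfrac34\pi(V)\Big\}.$$

**Definition 4.2** (Smoothed Poincaré Constant). A function $g\ge0$ is a *$\tau$-gradient* of $f$ if

$$|f(x)-f(y)|\le P^\tau g(x)+P^\tau g(y)\qquad\text{for every edge }xy.$$

Let $\Lambda_\tau$ be the infimum of $\|g\|^2/\|f^\circ\|^2$ over such pairs with $f^\circ\ne0$.

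Taking $g=|f^\circ|$ shows that $\Lambda_0\le1$. We assume $\Lambda_0>0$. By Lemma 4.4, this holds on finite graphs and under the isoperimetric assumption of [CL26].

### 4.2 Matching Bounds

**Theorem 4.3** (Speed Limit). *For every $G$, $P$, $\tau\ge0$ and $A\ge1$,*

$$T_\tau(A)\ \ge\ \frac{1}{18\sqrt{A\Lambda_\tau}}-\tau,\qquad\qquad T_\tau(6/5)\ \le\ \Big\lceil\frac{12}{\sqrt{\Lambda_\tau}}\Big\rceil+\tau .$$

The hard start is proportional to a nearly optimal test function. For the upper bound, each unit of mass waits a uniformly random time and then follows a fixed flow. The proof is in Appendix A, together with that of the following comparison with spectral gaps.

The clique graph $G(Q,M)$ of [CL26] is built from a finite $r$-regular graph $Q$. Each vertex becomes an $M$-clique, and each edge becomes the identity matching between two cliques. Let $\gamma_Q$ be the gap of the simple random walk on $Q$.

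**Lemma 4.4** (Comparison).

1. *Always $\Lambda_\tau\ge\Lambda_0\ge\gamma^*/2\ge\gamma(P)/2$.*
2. *For the simple random walk with degrees at most $d$, $\Lambda_\tau\le d^{2\tau+1}\gamma(P)$.*
3. *(Essentially [KLT22].) On a finite graph with degrees at most $d$, $\Lambda_0=O(\gamma^*\log 2d)$.*
4. *For the simple random walk on $G(Q,M)$ with $M>r$, $\gamma_Q/8\le\Lambda_0\le\Lambda_1\le2r\gamma_Q$.*

## 5 Optimal and Suboptimal Conjecturing Algorithms

### 5.1 A Monotone Conjecturer

The upper bound of Theorem 4.3 may give up one sixth of the diversity. At $\tau=0$, no loss is needed in any round.

**Theorem 5.1** (Monotone Acceleration). *There is a universal constant $c>0$ such that every $D_0$, on every $(G,\pi)$, starts a curriculum with*

$$\chi^2(D_{t+1})\le\Big(1-c\min\big\{(t+1)\Lambda_0,\ \sqrt{\Lambda_0}\big\}\Big)\chi^2(D_t)\qquad\text{for all }t\ge0 .$$

*In particular, $\chi^2(D_t)\le e^{-c(t\sqrt{\Lambda_0}-1)}\chi^2(D_0)$.*

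The conjecturer and its analysis are in Appendix B. Appendix C proves the next three statements.

**Corollary 5.2** (Square-Root Law). *For every $\tau$, $T_\tau(1)\le\tau+O(\Lambda_0^{-1/2})$. Hence the following hold for every fixed $A\ge1$, including $A=1$.*

1. *For the simple random walk with degrees at most $d$, $T_\tau(A)=\Theta_{d,\tau}\big(\gamma(P)^{-1/2}\big)$.*
2. *On a finite graph with degrees at most $d$, $T_0(A)$ lies between $\Omega\big((\gamma^*\log 2d)^{-1/2}\big)$ and $O\big((\gamma^*)^{-1/2}\big)$.*
3. *For the simple random walk on $G(Q,M)$ with $M>r$, $T_1(A)=\Theta_r\big(\gamma_Q^{-1/2}\big)$.*

For fixed $r$, the clique-graph proposition of [CL26, Section 5.2] lowers the relaxation time from order $M/\gamma_Q$ to order $1/\gamma_Q$. Item 3 says that exactly one further square root is available, for every $Q$.

The conjecturer also works inside the training loop.

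**Corollary 5.3** (Knowledge Growth). *Assume the hypotheses of [CL26, Theorem 4.2], with isoperimetric constant $\kappa$, training error $\epsilon$, failure probability $\delta$ and finitely supported $D_0$. Run their Algorithm 1 with the kernel $C_t$ of Theorem 5.1 in round $t$. With probability at least $1-(t+1)\delta$, the knowledge set $K_t$ of the prover in round $t$ satisfies*

$$|K_t|\ge\frac{(1-\epsilon)^{2t+2}\,\mathrm{Div}_0(D_0)}{\sup_x\pi(x)}\,e^{c(t\sqrt{\Lambda_0}-1)},\qquad\text{where }\sqrt{\Lambda_0}\ge\frac1{2\kappa}.$$

The exponent in [CL26] has order $1/\kappa^2$. Ours is the best that a bound on diversity growth can give. Indeed, a guarantee $\mathrm{Div}_0(D_t)\ge e^{at}\mathrm{Div}_0(D_0)/A$ for all starts and times implies $\lceil\ln(2A)/a\rceil\ge1/(18\sqrt{A\Lambda_0})$, by Theorem 4.3.

### 5.2 Greedy Maximization Is Quadratically Slower

The improved conjecturer of [CL26] is a local substitute for maximizing the next round's diversity. Call a curriculum *greedy* if each $C_t$ maximizes $\mathrm{Div}_0(D_{t+1})$ exactly.

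**Proposition 5.4** (Two Cliques). *Let $G$ consist of two $M$-cliques joined by one edge. Let $\pi$ be uniform, and let $D_0$ be uniform on one clique, so that $\chi^2(D_0)=1$.*

1. *$\Lambda_0\ge1/(32M)$, so the curriculum of Theorem 5.1 reaches $\mathrm{Div}_0\ge3/4$ in $O(\sqrt M)$ rounds.*
2. *If $\mathrm{Div}_0$ never falls below its initial value, then $\chi^2(D_t)\ge1-4t^2/M$.*
3. *If the curriculum is greedy, or if every $C_t$ preserves $\pi$, then reaching $\mathrm{Div}_0\ge3/4$ takes at least $M/6$ rounds.*

Item 2 shows that the warm-up term $(t+1)\Lambda_0$ in Theorem 5.1 cannot be improved in general. The $\pi$-preserving case of item 3 is the usual conductance bound. It covers every fixed kernel under which $\mathrm{Div}_0(D_t)\to1$. Thus the time-homogeneity that [CL26] list as a limitation can make a convergent conjecturer quadratically slower.

### 5.3 Local Maximization Can Destroy Diversity

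At a theorem $x$, the improved conjecturer [CL26, Algorithm 4] samples from a distribution $\mu$ on the neighbors of $x$. It chooses $\mu$ to maximize $\mathrm{Div}_\tau(\mu)$ subject to $\mu(y)\ge\eta/\deg(x)$, where $\eta\in[0,1/2]$.

For $L\ge2$ and even $M$, let $H(L,M)$ have vertices $(i,a,b,z)$ with $0\le i<L$, $a,b\in\{0,1\}$ and $z\in[M/2]$. Call $i$ the *layer*. The $M$ vertices with given $(i,a)$ form a clique, and the remaining edges are

$$(i,a,b,z)\sim(i+1,b,b',z).$$

As in $G(Q,M)$, adjacent cliques are joined by exactly $M$ edges.

**Theorem 5.5** (Collapse). *There is a universal $c_0>0$ with the following property. Take the simple random walk on $H(L,M)$ as the baseline, and let $1\le\tau\le c_0M$ and $\eta\in[0,1/2]$. From every $D_0$, including $D_0=\pi$, the improved conjecturer gives*

$$\mathrm{Div}_\tau(D_t)\le100/L\qquad\text{for all }t\ge20L .$$

*If $D_0$ is supported on layer $0$, this holds for all $t$, and layer $i$ never has mass above $23\cdot2^{-i/2}$. Under the simple random walk, $\mathrm{Div}_\tau(D_t)\to1$.*

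An interior vertex has two neighbors in the next layer, both in one clique, and two in the previous layer, in different cliques. The rule gives nearly equal weight to each adjacent clique, so it moves backward about twice as often as forward. The failure occurs even though the diffusion embeddings identify the cliques almost perfectly. The proof is in Appendix D.

## 6 Conclusion and Limitations

One constant, $\Lambda_\tau$, determines how fast the diversity measure of [CL26] can grow without collapsing first. Neither greedy nor local maximization attains this rate in general.

Our conjecturers know $G$ and $D_0$, and our value $c=10^{-15}$ is not optimized. They show that the lower bound is tight and are not meant as practical algorithms. The lower bound concerns the worst start and the measure $\mathrm{Div}_\tau$. A particular start, such as a single clique, may allow faster growth, and a prover may know more than the measure certifies. Finally, when $A=1$, $\tau\ge1$ and degrees are unbounded, our bounds leave a gap between $\Lambda_\tau^{-1/2}$ and $\Lambda_0^{-1/2}$.

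## A Proofs of Theorem 4.3 and Lemma 4.4

For a start with density $h_0$, the target in Definition 4.1 is $\|P^\tau h_T\|\le R$, where

$$R^2=\max\Big\{\tfrac12\|P^\tau h_0\|^2,\ \frac{4}{3\pi(V)}\Big\}.\tag{A.1}$$

### A.1 The Lower Bound

Choose $f$ and a $\tau$-gradient $g$ with $\|g\|^2\le\frac98\Lambda_\tau\|f^\circ\|^2$. In the finite case, subtract a $\pi$-median from $f$. In both cases $\|f\|\ge\|f^\circ\|$, so one of $f_+,f_-$ has squared norm at least $\|f^\circ\|^2/2$. The function $g$ is a $\tau$-gradient of that part too. Rescale the part and $g$ together so that the part becomes a probability density $h_0$. Then

$$\|g\|\le\tfrac32\sqrt{\Lambda_\tau}\,\|h_0\|.$$

In the finite case the support of $h_0$ has measure at most $1/2$, so $\|h_0\|^2\ge2$. Hence $R^2\le\frac23\|h_0\|^2$ in both cases.

Take a curriculum from $h_0$ that meets Definition 4.1 in $T$ rounds, and append $\tau$ baseline steps. Since $P$ is a contraction,

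$$\|P^\tau h_t\|\le\sqrt A\,\|h_0\|\ \text{ for }t\le T+\tau,\qquad\|h_{T+\tau}\|=\|P^\tau h_T\|\le\sqrt{2/3}\,\|h_0\|.$$

Let $X\sim D_t$ and $Y\sim C_t(X,\cdot)$. These vertices are equal or adjacent, so

$$\langle h_0,h_t-h_{t+1}\rangle=\mathbb E[h_0(X)-h_0(Y)]\le\langle P^\tau g,\,h_t+h_{t+1}\rangle=\langle g,\,P^\tau h_t+P^\tau h_{t+1}\rangle\le3\sqrt{A\Lambda_\tau}\,\|h_0\|^2 .$$

Summing over $t<T+\tau$ gives

$$3(T+\tau)\sqrt{A\Lambda_\tau}\,\|h_0\|^2\ge\|h_0\|^2-\langle h_0,h_{T+\tau}\rangle\ge\big(1-\sqrt{2/3}\big)\|h_0\|^2\ge\tfrac16\|h_0\|^2.\qquad\square$$

### A.2 The Upper Bound

A *flow* is an antisymmetric function $J$ on oriented edges. Its *divergence* at $x$ is $\pi(x)^{-1}\sum_yJ(x,y)$, and its *load* is $u(x)=\pi(x)^{-1}\sum_y|J(x,y)|$.

**Lemma A.1.** *Every finitely supported $v$ with $v=v^\circ$ is the divergence of a flow whose load satisfies $\|P^\tau u\|\le\|v\|/\sqrt{\Lambda_\tau}$.*

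*Proof.* On finitely supported antisymmetric edge functions, define the seminorm

$$q(\alpha)=\inf\big\{\|g\|:\ g\ge0,\ |\alpha(x,y)|\le P^\tau g(x)+P^\tau g(y)\text{ on all edges}\big\}.$$

Write $df(x,y)=f(x)-f(y)$. The linear functional $df\mapsto\langle f,v\rangle$ is well defined, and its absolute value is at most $\|v\|\|f^\circ\|\le\|v\|q(df)/\sqrt{\Lambda_\tau}$. By Hahn–Banach it extends to all $\alpha$ with the same bound. Write the extension as $\alpha\mapsto\sum_{xy\in E}J(x,y)\alpha(x,y)$.

Taking $f=\mathbf 1_x$ shows that $J$ has divergence $v$. For finitely supported $g\ge0$, take $\alpha(x,y)=\operatorname{sign}J(x,y)\,(P^\tau g(x)+P^\tau g(y))$. This gives

$$\langle P^\tau u,g\rangle=\langle u,P^\tau g\rangle\le\|v\|\|g\|/\sqrt{\Lambda_\tau}.$$

Since $P^\tau u\ge0$, the supremum over $g$ proves the claim. $\square$

Given $h_0$, first take $\tau$ baseline steps. These do not lower $\mathrm{Div}_\tau$, and they end at the density $h=P^\tau h_0$. Let $J$ and $u$ come from Lemma A.1 with $v=h^\circ$. The divergence condition says that

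$$w(x):=\frac{\pi(x)}{\pi(V)}+\sum_yJ(x,y)_+=\pi(x)h(x)+\sum_yJ(y,x)_+ .\tag{A.2}$$

Start a particle with density $h$. From $x$ it moves to $y$ with probability $J(x,y)_+/w(x)$, and otherwise it stops for good. We read $0/0$ as $0$. By (A.2) and induction on $n$, its expected number of arrivals at $x$ within $n$ steps, counting the start, is at most $w(x)$. So it stops at $x$ with probability at most $\pi(x)/\pi(V)$, and its expected number of departures from $x$ is at most $\pi(x)u(x)$.

Let $T=\lceil12/\sqrt{\Lambda_\tau}\rceil$, and delay the particle by an independent uniform time in $\{0,\dots,T-1\}$. Consider its density after $t\le T$ rounds. Delays of at least $t$ contribute $(1-t/T)h$. For smaller delays, particles at their final vertex contribute at most $t/(T\pi(V))$. The rest contribute at most $u/T$, because different delays correspond to different steps of the trajectory. Thus

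$$0\le h_{\tau+t}\le\Big(1-\frac tT\Big)h+\frac{t}{T\pi(V)}+\frac uT .$$

Apply $P^\tau$, and use $\|P^\tau u\|/T\le\|h\|/12$ and $\pi(V)^{-1/2}\le\|h\|$. We obtain $\|P^\tau h_{\tau+t}\|^2\le(13/12)^2\|h\|^2\le\frac65\|P^\tau h_0\|^2$ throughout. At the end,

$$\|P^\tau h_{\tau+T}\|\le\pi(V)^{-1/2}+\frac{\|h\|}{12}\le\Big(\frac{\sqrt3}2+\frac{\sqrt2}{12}\Big)R<R.\qquad\square$$

### A.3 Proof of Lemma 4.4

**Item 1.** If $g$ is a $\tau$-gradient, then $P^\tau g$ is a $0$-gradient of no larger norm. If $g$ is a $0$-gradient of $f$, then $(f(x)-f(y))^2\le2g(x)^2+2g(y)^2$ on edges. Hence $\mathcal E_{P'}(f)\le2\|g\|^2$ for every $\pi$-reversible nearest-neighbor $P'$.

**Item 2.** The function $g_0(x)=\frac12\max_{y\sim x}|f(x)-f(y)|$ is a $0$-gradient with $\|g_0\|^2\le\frac d2\mathcal E_P(f)$. Since $P^{2\tau}(x,x)\ge P^2(x,x)^\tau\ge d^{-\tau}$, the function $d^\tau P^\tau g_0$ is a $\tau$-gradient.

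**Item 3.** We repeat the Gaussian projection of [KLT22]. Roch's duality ([Roc05]; [KLT22, Proposition 3.1]) provides $F:V\to\mathbb R^{|V|}$ and $b\ge0$ with

$$\mathbb E_\pi F=0,\qquad\mathbb E_\pi|F|^2=1,\qquad\mathbb E_\pi b=\gamma^*,\qquad|F(x)-F(y)|^2\le b(x)+b(y)\text{ on edges}.$$

Let $Z$ be a standard Gaussian vector, and let $e_{xy}$ be the unit vector along $F(x)-F(y)$, or $0$ if this difference vanishes. Then $f=F\cdot Z$ has the $0$-gradient $g(x)=\sqrt{b(x)}\max_{y\sim x}|e_{xy}\cdot Z|$. Since $\mathbb E\|f^\circ\|^2=1$, we get $\Lambda_0\le\mathbb E\|g\|^2=O(\gamma^*\log2d)$.

**Item 4.** Consider the kernel that, with probability $1/2$ each, resamples uniformly within the clique or follows a uniform matching edge. Its gap is $\frac12\min\{1,\gamma_Q\}\ge\gamma_Q/4$, so item 1 gives the lower bound. For the upper bound, take an optimal $f$ on $Q$, define $g_0$ on $Q$ as in item 2, and extend both to be constant on cliques. The walk stays in its clique with probability at least $1/2$. Hence $2g_0$ is a $1$-gradient, and $\|2g_0\|^2\le2r\gamma_Q\|f^\circ\|^2$. $\square$

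## B Proof of Theorem 5.1

Throughout this appendix, $\Lambda=\Lambda_0$.

### B.1 Plans

A *walk* of length $s$ is a sequence $\omega=(\omega_0,\dots,\omega_s)$ whose consecutive vertices are equal or adjacent. For a nonnegative measure $\Pi$ on such walks, let $\mu_k(x)=\Pi(\omega_k=x)/\pi(x)$.

**Lemma B.1.** *Let $\rho\ge0$ be finitely supported, $s\ge1$, $\lambda=\min\{1,s\sqrt\Lambda\}$ and $0<\delta\le\lambda\|\rho^\circ\|/\sqrt8$. There is a measure on walks of length $s$ such that, for $0\le k\le s$,*

$$\mu_0\le\rho,\qquad\|\mu_k\|\le\delta,\qquad\langle\rho,\mu_0-\mu_s\rangle=\delta^2,\qquad|\langle\rho,\mu_k-\mu_s\rangle|\le2\delta^2 .$$

We call such a measure an *$(s,\delta)$-plan for $\rho$*.

*Proof.* Put

$$W(\Pi)=\langle\rho,\mu_0-\mu_s\rangle,\qquad Z(\Pi)=\|\mu_0\|^2+\max_k\|\mu_k\|^2,$$

and maximize $2W-Z$ over measures with $Z<\infty$. Deleting walks that start outside the support of $\rho$ does not lower the objective. The remaining problem is finite-dimensional and coercive, so it has a maximizer $\Pi^*$, of value $e$. Optimizing over scalar multiples gives

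$$W(\Pi^*)=Z(\Pi^*)=e,\qquad W(\Pi)\le\sqrt{e\,Z(\Pi)}\ \text{ for every }\Pi.\tag{B.1}$$

*The value is large.* Apply Lemma A.1 with $\tau=0$ and $v=\rho^\circ$, and set

$$\nu_k=\frac us+\Big(1-\frac ks\Big)v_++\frac ks\,v_- .$$

Sending mass $J(x,y)_+/s$ along each oriented edge changes $\nu_k$ into $\nu_{k+1}$. It takes at most $\pi(x)u(x)/s\le\pi(x)\nu_k(x)$ from $x$, so it is a legal move. Composing these moves gives a measure on walks with marginals $\nu_k$. This measure has $W=\|v\|^2$ and $\|\nu_k\|\le2\|v\|/\lambda$, so $Z\le8\|v\|^2/\lambda^2$. By (B.1), $e\ge\lambda^2\|v\|^2/8\ge\delta^2$.

*The maximizer uses only available mass.* Suppose $\Pi^*(\omega)>0$, and lower this weight by a small $\xi$. Then $2W$ falls by at most $2\xi\rho(\omega_0)$, and $Z$ falls by at least $2\xi\mu_0^*(\omega_0)-O(\xi^2)$. Optimality gives $\mu_0^*\le\rho$.

*Intermediate marginals.* Keep only the segment $(\omega_k,\dots,\omega_s)$ of each walk, run it forward or backward, and pad it to length $s$ by holding. Both resulting measures have $Z\le2e$. By (B.1), $|\langle\rho,\mu_k^*-\mu_s^*\rangle|\le\sqrt2\,e$.

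Since $\delta^2\le e$ and $\|\mu_k^*\|\le\sqrt e$, the measure $(\delta^2/e)\Pi^*$ has all four properties. $\square$

### B.2 The Conjecturer

Write $\chi_t=\|h_t^\circ\|$. If $\chi_0=0$, all mass stays in place, so assume $\chi_0>0$. Fix $B=2400$, $\zeta=10^{-6}$ and $S=\lceil\Lambda^{-1/2}\rceil$. Define

$$s_0=1,\qquad s_j=\min\{2^{j-1},S\}\ \ (j\ge1),\qquad\ell_j=Bs_j,\qquad\lambda_j=\min\{1,s_j\sqrt\Lambda\}.$$

Let $t_0=t_1=0$, and $t_{j+1}=t_j+\ell_j$ for $j\ge1$. *Epoch* $j\ge1$ consists of the rounds $t_j\le t<t_{j+1}$.

For $j\ge1$, let $\psi_j$ rise linearly from $0$ at $t_j$ to $1$ at $t_{j+1}$, fall linearly to $0$ at $t_{j+2}$, and vanish elsewhere. Let $\psi_0=1-\psi_1$ in epoch $1$, and $\psi_0=0$ elsewhere. Put $\theta_j=\zeta\psi_j/\ell_j$. Then

$$\psi_{j-1}+\psi_j=1\text{ in epoch }j,\qquad\sum_t\theta_j(t)\le2\zeta .$$

Mass is either resting or traveling. Let $\rho_t$ be the resting density at time $t$, after arrivals and before departures, so that $\rho_0=h_0$.

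> **Algorithm 1 (Monotone Conjecturer).**
> 1. At time $t_j$, set $\delta_j=\lambda_j\chi_{t_j}/4$. Choose an $(s_j,\delta_j)$-plan $\Pi_j$ for $\rho_{t_j}$, with marginals $\mu^j_k$.
> 2. In round $t$ of epoch $j$, launch the *batches* $\theta_{j-1}(t)\Pi_{j-1}$ and $\theta_j(t)\Pi_j$ from the resting mass.
> 3. Launched mass takes one step of its walk per round, starting at once, and rests when the walk ends.

Provided the plans exist and enough mass is resting, this defines a curriculum. The entry $C_t(x,y)$ is the fraction of the mass at $x$ that goes to $y$ in round $t$.

### B.3 Analysis

We prove the following by induction on $j\ge1$:

- the process is defined up to time $t_j$, and $\Pi_0,\dots,\Pi_j$ exist;
- $\delta_{i-1}/2\le\delta_i\le2\delta_{i-1}$ for $1\le i\le j$;
- $\rho_{t_{j-1}}\le2\rho_{t_j}$.

For $j=1$ this follows from Lemma B.1. Assume it for $j$. Below, plans with negative index are omitted and $t_{-1}=0$.

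**Step 1: enough mass is resting.** The total density launched in epoch $j$ is pointwise at most $2\zeta(\rho_{t_{j-1}}+\rho_{t_j})\le6\zeta\rho_{t_j}$. So the epoch can be carried out, and $\rho_{t_{j+1}}\ge\rho_{t_j}/2$.

**Step 2: the density changes slowly.** We claim that for all $t,t'\in[t_{j-2},t_{j+1}]$,

$$\|h_{t'}-h_t\|\le124\zeta\delta_j,\qquad\|h_{t'}-\rho_t\|\le124\zeta\delta_j .\tag{B.2}$$

A batch $\theta\Pi_i$ contributes to either difference a term $\theta(\mu^i_k-\mu^i_{k'})$ or $\theta\mu^i_k$, of norm at most $2\theta\delta_i$. Batches with $i\le j-5$ have arrived by time $t_{j-2}$ and contribute nothing. Batches with $i>j$ have not started. The total is at most $4\zeta\sum_{i=j-4}^j\delta_i\le124\zeta\delta_j$.

**Step 3: every round makes progress.** Fix $t$ in epoch $j$. Only plans $j-2$, $j-1$ and $j$ can have mass in motion. So $h_{t+1}-h_t=\sum_{i=j-2}^jw_i$, where summation by parts gives

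$$
\begin{aligned}
w_i&=\sum_{k=0}^{s_i-1}\theta_i(t-k)\,(\mu^i_{k+1}-\mu^i_k)\\
&=-\theta_i(t)\,(\mu^i_0-\mu^i_{s_i})+\sum_{k=1}^{s_i-1}\big(\theta_i(t-k+1)-\theta_i(t-k)\big)(\mu^i_k-\mu^i_{s_i}).
\end{aligned}
$$

The last sum is empty for $i=0$. For $i\ge1$, the function $\psi_i$ is $(1/\ell_i)$-Lipschitz, so the coefficients in that sum have total absolute value at most $\zeta/(B\ell_i)$. With $a_i=\delta_i^2/\ell_i$, the properties of a plan give

$$\|w_i\|\le\frac{4\zeta\delta_i}{\ell_i},\qquad\langle\rho_{t_i},w_i\rangle\le-\zeta a_i\Big(\psi_i(t)-\frac2B\Big).\tag{B.3}$$

The induction hypothesis and $\ell_{i-1}\le\ell_i\le2\ell_{i-1}$ imply $a_i/4\le a_{i-1}\le8a_i$ and $\delta_{i-1}/\ell_{i-1}\le4\delta_i/\ell_i$. Summing over $j-2\le i\le j$,

$$\sum_ia_i\psi_i(t)\ge\frac{a_j}4,\qquad\sum_ia_i\le73a_j,\qquad\sum_i\frac{\delta_i}{\ell_i}\le\frac{21\delta_j}{\ell_j}.$$

Let $\hat h=(h_t+h_{t+1})/2$. By (B.2), $\|\hat h-\rho_{t_i}\|\le124\zeta\delta_j$ for these $i$. Together with (B.3), this yields

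$$\chi_{t+1}^2-\chi_t^2=2\sum_i\langle\hat h,w_i\rangle\le2\zeta a_j\Big(-\frac14+\frac{146}B+124\cdot4\cdot21\,\zeta\Big)\le-\frac{\zeta a_j}4 .\tag{B.4}$$

**Step 4: the next plan exists.** By (B.2), (B.4) and $\delta_j\le\chi_{t_j}/4$,

$$(1-31\zeta)\chi_{t_j}\le\chi_{t_{j+1}}\le\chi_{t_j}.$$

Since $\lambda_j\le\lambda_{j+1}\le2\lambda_j$, we get $\delta_j/2\le\delta_{j+1}\le2\delta_j$. By (B.2) again,

$$\|\rho_{t_{j+1}}^\circ\|\ge\chi_{t_{j+1}}-31\zeta\chi_{t_j}\ge\tfrac34\chi_{t_{j+1}}.$$

As $3>\sqrt8$, Lemma B.1 supplies $\Pi_{j+1}$. This completes the induction.

**The rate.** For $t$ in epoch $j$, (B.4) and $\chi_t\le\chi_{t_j}$ give

$$\chi_{t+1}^2\le\Big(1-\frac{\zeta}{64B}\cdot\frac{\lambda_j^2}{s_j}\Big)\chi_t^2 .$$

If $s_j<S$, then $t+1\le t_{j+1}\le2Bs_j$, so $\lambda_j^2/s_j=s_j\Lambda\ge(t+1)\Lambda/(2B)$. If $s_j=S$, then $\lambda_j^2/s_j=1/S\ge\sqrt\Lambda/2$. The first claim of the theorem follows with $c=10^{-15}\le\zeta/(128B^2)$. The second follows because the minimum in the first claim equals $\sqrt\Lambda$ in all but at most $\Lambda^{-1/2}$ rounds. $\square$

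## C Proofs of the Corollaries and Proposition 5.4

*Proof of Corollary 5.2.* Take $\tau$ baseline steps. They do not lower $\mathrm{Div}_\tau$, and $\mathrm{Div}_0(D_\tau)=\mathrm{Div}_\tau(D_0)$. Then apply Theorem 5.1 from $D_\tau$. For $t\ge\tau$,

$$\mathrm{Div}_\tau(D_t)\ge\mathrm{Div}_0(D_t)\ge\mathrm{Div}_\tau(D_0).$$

After $O(\Lambda_0^{-1/2})$ further rounds, $\chi^2$ has fallen by a factor of $8$. With $R$ as in (A.1), we then have $\|P^\tau h_t\|^2\le1/\pi(V)+\|P^\tau h_0\|^2/8\le R^2$. The three items follow from this bound, Theorem 4.3 and Lemma 4.4. The additive $\tau$ is absorbed because $T_\tau(A)\ge1$ and $\Lambda_0\le1$. $\square$

*Proof of Corollary 5.3.* Condition on the success of all $t+1$ training calls. Let $\tilde D_t$ be the filtered training distributions and $D_t$ the curriculum of Theorem 5.1. By Assumptions 2 and 3 of [CL26], each filter accepts mass at least $1-\epsilon$. Induction gives $\tilde D_t\le(1-\epsilon)^{-t}D_t$ pointwise. By Cauchy–Schwarz,

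$$(1-\epsilon)^2\le\tilde D_t(K_t)^2\le(1-\epsilon)^{-2t}\,\pi(K_t)\,\|h_t\|^2 .$$

The isoperimetric assumption forces $\pi(V)=\infty$, so $\|h_t\|^2=\chi^2(D_t)$ and Theorem 5.1 gives the bound. Finally, $\gamma(P)\ge1/(2\kappa^2)$ by [CL26, Appendix A], so $\Lambda_0\ge1/(4\kappa^2)$ by Lemma 4.4. $\square$

*Proof of Proposition 5.4.* Let $U$ be the starting clique, let $a\in U$ be the endpoint of the bridge, and put $m_t=1-D_t(U)$. Then $m_{t+1}\le m_t+D_t(a)$. Averaging the density over each clique gives $\chi^2(D_t)\ge(1-2m_t)^2\ge1-4m_t$.

**Item 1.** If $g$ is a $0$-gradient of $f$, then $|f(x)-f(a)|\le g(x)+3\max g$ for all $x$. Also $\max g\le\sqrt{2M}\|g\|$. Hence $\|f^\circ\|\le4\sqrt{2M}\|g\|$.

**Item 2.** The hypothesis says that $\sum_xD_t(x)^2\le1/M$. Therefore

$$\sum_{x\in U}\Big(D_t(x)-\frac{1-m_t}M\Big)^2\le\frac{1-(1-m_t)^2}M\le\frac{2m_t}M .$$

So $D_t(a)\le1/M+\sqrt{2m_t/M}$, which gives $\sqrt{m_{t+1}}\le\sqrt{m_t}+M^{-1/2}$. Thus $m_t\le t^2/M$.

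**Item 3.** We show that $\max_xD_t(x)$ never increases. This is clear for a doubly stochastic kernel. For a greedy step, suppose that $Y=\{y:D_{t+1}(y)>\max D_t\}$ is nonempty. Then $Y$ gained mass, so some mass moved from a vertex $x\notin Y$ to a vertex $y\in Y$. Since $D_{t+1}(x)<D_{t+1}(y)$, holding a little of it at $x$ would raise the diversity, a contradiction.

Hence $D_t(a)\le1/M$ and $m_t\le t/M$. Reaching $\chi^2\le1/3$ then requires $t\ge M/6$. $\square$

## D Proof of Theorem 5.5

Put $\xi=\tau/M\le c_0$. All implied constants below are universal, and $M\ge1/c_0$ because $\tau\ge1$.

**The objective sees only cliques.** Each vertex has degree $M+1$ or $M+3$, and at most four neighbors outside its clique. For a signed measure $\nu$, define the norm

$$|\nu|=M\Big(\sum_z\frac{\nu(z)^2}{\deg z}\Big)^{1/2}.$$

The improved conjecturer minimizes $|\mu P^\tau|^2$.

Let $U_C$ be the uniform distribution on a clique $C$, and let $y\in C$. Every entry of $P^\tau(y,\cdot)$ is at most $1/M$, and its mass outside $C$ is at most $4\xi$. So $P^\tau(y,\cdot)-U_C$ has entries of size at most $1/M$ and total absolute mass at most $8\xi$. This gives $|P^\tau(y,\cdot)-U_C|\le\sqrt{8\xi}$. The measures $U_C$ are orthogonal, with $|U_C|^2=1+O(1/M)$. Hence, for every distribution $\mu$,

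$$|\mu P^\tau|^2=\sum_C\mu(C)^2+O(\sqrt\xi).\tag{D.1}$$

**The minimizer drifts backward.** Fix $x$ in a layer $i\ge1$. Its neighbors lie in its own clique and in $k$ other cliques. Two of those are in layer $i-1$ and at most one is in layer $i+1$, so $k\in\{2,3\}$. The feasible vectors $b=(\mu(C))_C$ on these $k+1$ cliques form the convex set

$$\sum_Cb_C=1,\qquad b_C\ge\frac{\eta\,|N(x)\cap C|}{\deg x},$$

where $N(x)$ is the set of neighbors of $x$. On this set, the minimizer $b^*$ of $\sum_Cb_C^2$ gives the clique of $x$ the mass

$$\max\Big\{\frac1{k+1},\ \frac{\eta(M-1)}{\deg x}\Big\}\le\frac12 .$$

It gives each other clique the same mass $q\ge1/6$, since their lower bounds are at most $1/M$ and are inactive.

Let $b$ come from any minimizer of the true objective. Since $b^*$ is the Euclidean projection of the origin onto the feasible set, (D.1) gives

$$\|b-b^*\|_2^2\le\|b\|_2^2-\|b^*\|_2^2=O(\sqrt\xi).$$

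For small enough $c_0$, the conjecturer therefore moves to layer $i-1$ with probability at least $2q-0.01$, and to layer $i+1$ with probability at most $q+0.01$.

**The drift confines the distribution.** Let $\Phi(x)=2^{i/2}$ on layer $i$, and let $(X_t)$ be the chain of the improved conjecturer. If $X_t$ is in a layer $i\ge1$, then

$$\frac{\mathbb E[\Phi(X_{t+1})\mid X_t]}{\Phi(X_t)}\le1+(q+0.01)(\sqrt2-1)-(2q-0.01)\Big(1-\frac1{\sqrt2}\Big)=1-(3-2\sqrt2)q+\frac{0.01}{\sqrt2}\le0.98 .$$

From layer $0$, the conditional expectation is at most $\sqrt2\le0.98+0.44$. Consequently

$$\mathbb E\,\Phi(X_t)\le0.98^t\,\mathbb E\,\Phi(X_0)+22 .$$

This is at most $23$ if $X_0$ lies in layer $0$. It is also at most $23$ for every start once $t\ge20L$, because $0.98^{20}\sqrt2<1$. In either case, Markov's inequality bounds the mass of layers $i$ and above by $23\cdot2^{-i/2}$.

Let $Y$ be the union of the layers with $i<12$. Then $(D_tP^\tau)(Y)\ge41/64-4\xi\ge1/2$, while $\pi(Y)\le24/L$. By Cauchy–Schwarz,

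$$\mathrm{Div}_\tau(D_t)\le\frac{\pi(Y)}{(D_tP^\tau)(Y)^2}\le\frac{96}L .$$

Finally, $H(L,M)$ is connected and not bipartite. The simple random walk therefore converges to $\pi$, and its diversity tends to $1$. $\square$
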